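# On the Calibration Bound for Invariant Classifiers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant classifier must make mistakes on any orbit where the true label varies. Berman, Ginesin, Pacini, and Walters showed that these forced mistakes lower the worst-case expected calibration error (ECE). We give a short, self-contained proof of their main theorem by estimating the probability of a single event. When dissent is measured by probability mass, one orbit suffices, no fundamental domain or smoothness hypothesis is needed, and the bound improves to one that is attained. When dissent is measured by a density, the original proof relies on an unstated normalization. We prove the theorem under a weaker normalization and show that it is false without one.

## 1 Introduction

Invariant neural networks return the same output on all inputs related by a symmetry group. If the labels do not share that symmetry, some error is unavoidable. Wang et al. (2023b) measure this error on each orbit by the *total dissent*. Berman et al. (2026), hereafter BGPW, ask what it implies for *calibration*, the agreement between a model's confidence and its accuracy. The result they designate as their main theorem (Theorem 4) says that a model which is incorrectly invariant at every confidence level satisfies

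$$
\mathrm{ECE}(h)\;\le\;\frac12+\int_0^1\Big|\frac12-p\Big|\,r(dp)\;-\;k^*\,r(P_2). \tag{1}
$$

Here $r$ is the distribution of the confidence, $k^*$ is the smallest nonzero total dissent, and $P_2$ is the set of confidences at which the accuracy is at least $1/2$.

The original proof estimates the accuracy at each confidence level separately and then reassembles the estimates. We instead consider the event that *the model is wrong and its confidence lies in $P_2$*. For any classifier, the probability of this event can be subtracted from the first two terms of (1). Symmetry is needed only to see that the event is not too small.

This note makes three contributions.

1. We give a *short proof* of (1) that invokes no earlier error bound (Section 4.2).
2. For dissent measured by mass, we *strengthen* (1) by replacing $r(P_2)$ with $1$ whenever it is positive. The new bound is attained (Example 1).
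3. For dissent measured by a density, we state the *normalization* that (1) requires and give a counterexample in its absence (Example 2).

## 2 Related Work

**Equivariant Learning.** Wang et al. (2023a, Proposition 4.1) bound the accuracy of an incorrectly invariant classifier for finite groups. Wang et al. (2023b, Theorem 4.3) extend this to general groups and densities. The observation that a model with one label per orbit errs by at least the dissent of that orbit is theirs. It is immediate from the definition, and we rederive it where it is used.

**Calibration Error.** ECE goes back to Naeini et al. (2015) and Guo et al. (2017). The closest work is BGPW, whose setting and statement we adopt, and we know of no other proof of (1). Our pointwise estimate does the job of their triangle inequality through $1/2$. What we add is to read the gain in that estimate as the probability of one event. This event is the false-positive set of the classical Bayes rule (Devroye et al., 1996, Chapter 2) for guessing correctness from confidence, although we use no result about that rule.

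## 3 Background

We recall invariance and the two meanings that total dissent has in BGPW.

### 3.1 Invariance

Let a group $G$ act on a probability space $(X,\mathbb P)$, and let $f\colon X\to Y$ be the ground truth, with $Y$ finite. A map $h$ on $X$ is *invariant* if $h(gx)=h(x)$ for all $g$ and $x$, that is, if it is constant on each orbit $O=Gx$. All maps and orbits are assumed measurable.

### 3.2 Total Dissent

BGPW integrate the data density $q$ along an orbit. We abbreviate this integral by $\mu_O(S)=\int_{O\cap S}q(z)\,dz$. It occurs in two ways.

- **Masses.** For discrete data, or more generally for orbits carrying positive probability, $\mu_O(S)=\mathbb P(O\cap S)$.
- **Densities.** For orbits of lower dimension than $X$, the integral is taken against a reference measure on the orbit. Then $\mu_O(S)$ is not a probability and may exceed $1$.

**Definition 1 (Total Dissent; Wang et al., 2023b).** The total dissent of an orbit is
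$$
k(O)=\min_{y\in Y}\mu_O(f\ne y).
$$
We call $O$ *dissenting* if $k(O)>0$, and let $k^*$ be the infimum of $k(O)$ over dissenting orbits. BGPW take this infimum to be attained and denote it by $k(Gx^*)$.

## 4 Invariant Classification Calibration

We set up the problem, prove the bound, and then test it on two examples.

### 4.1 Classification Problem

A model $h=(h_Y,h_P)\colon X\to Y\times[0,1]$ outputs a label and a confidence. Let $r$ be the law of $h_P$, so that our $r(dp)$ is the $r(p)\,dp$ of BGPW. Define
$$
\mathrm{Acc}_p(h)=\mathbb P(h_Y=f\mid h_P=p),\qquad
\mathrm{ECE}(h)=\int_0^1|\mathrm{Acc}_p(h)-p|\,r(dp).
$$
BGPW condition on shrinking windows around $p$. This gives the same ECE, by differentiation of measures and dominated convergence. Put
$$
P_2=\{p:\mathrm{Acc}_p(h)\ge\tfrac12\},\qquad
U=\int_0^1\max(p,1-p)\,r(dp).
$$
Since $\max(p,1-p)=\frac12+|\frac12-p|$, inequality (1) reads $\mathrm{ECE}(h)\le U-k^*r(P_2)$.

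An invariant model is *incorrectly invariant on each fiber* if every nonempty fiber $\mathcal F_p=h_P^{-1}(p)$ contains a dissenting orbit. For discrete data this says exactly that the fiber contains points $x$ and $gx$ of positive probability with $f(x)\ne f(gx)$. In general it disregards mismatches on null sets, as the original proof also must.

**The density case.** For masses, the setup is complete. For densities, orbit integrals have to be related to probabilities. BGPW choose a fundamental domain (a set of orbit representatives) $F_p\subseteq\mathcal F_p$. Their Assumptions 1 and 2 serve to provide the formula

$$
\mathbb P(S\mid h_P=p)=\frac1{q(\mathcal F_p)}\int_{F_p}\mu_{Gx}(S)\,dx,
\qquad q(\mathcal F_p)=\int_{F_p}\mu_{Gx}(X)\,dx. \tag{2}
$$

We take (2) as the setting of the density case.

The last display of their proof uses two further inequalities: $q(\mathcal F_p)\le1$, to discard the denominator, and $\int_{F_p}k(Gx)\,dx\ge k^*$, to pass to one orbit. Both are automatic for discrete data, but not for densities. We require only the following consequence of the two.

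**Assumption N (Normalization, for densities only).** For $r$-almost every $p\in P_2$,
$$
\int_{F_p}k(Gx)\,dx\;\ge\;k^*\,q(\mathcal F_p).
$$

This also holds whenever all orbits are dissenting and satisfy $\mu_O(X)\le1$. Example 2 shows that the assumption cannot be omitted.

### 4.2 ECE Upper Bound

**Theorem 1 (BGPW, Theorem 4, strengthened).** *Let $h$ be invariant, and incorrectly invariant on each fiber. In the density case, suppose that Assumption N holds. Then*
$$
\mathrm{ECE}(h)\le U-k^*\,r(P_2).
$$
*In the mass case, $\mathrm{ECE}(h)\le U-k^*$ whenever $r(P_2)>0$.*

*Proof.* Consider the event
$$
W=\{h_Y\ne f\ \text{ and }\ h_P\in P_2\}.
$$
Write $a=\mathrm{Acc}_p(h)$ and $w=\mathbb P(W\mid h_P=p)$. Then $w=1-a$ if $a\ge\frac12$, and $w=0$ otherwise. Either way $w\le a\le1-w$, so
$$
|a-p|=\max(p-a,\;a-p)\le\max(p,\,1-p)-w .
$$
Averaging over $p$ gives
$$
\mathrm{ECE}(h)\le U-\mathbb P(W). \tag{3}
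$$
This settles the case $r(P_2)=0$, so assume $r(P_2)>0$.

On an orbit $O$ whose confidence lies in $P_2$, the model predicts a single label $y$. Hence
$$
\mu_O(W)=\mu_O(f\ne y)\ge k(O). \tag{4}
$$
For masses, one such orbit is dissenting by hypothesis, and therefore $\mathbb P(W)\ge\mu_O(W)\ge k^*\ge k^*r(P_2)$. For densities, inserting (4) into (2) gives $w\ge k^*$ almost everywhere on $P_2$ by Assumption N, and therefore $\mathbb P(W)\ge k^*r(P_2)$. Now apply (3). $\square$

The same lines recover an intermediate estimate of BGPW, which needs no normalization.

**Corollary 1.** *In the density case, put $d(p)=q(\mathcal F_p)^{-1}\int_{F_p}k(Gx)\,dx$. Every invariant model satisfies*
$$
\mathrm{ECE}(h)\le U-\int_{P_2}d(p)\,r(dp).
$$

*Proof.* By (2) and (4), $w\ge d(p)$ on $P_2$. Apply (3). $\square$

Replacing $d$ by its minimum gives Corollary 1 of BGPW.

**Remark 1.** The original proof splits the ECE estimate into low-accuracy and high-accuracy integrals and expands both. It then applies Theorem 4.3 of Wang et al. (2023b) to a renormalized density on every fiber, substitutes the extremal accuracies, and undoes the renormalization. Inequalities (3) and (4) replace these steps.

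For masses, the conditioning has been removed before the group appears. There is therefore nothing to renormalize, and no use for fundamental domains, iterated integration, or manifolds. This also explains the improvement. The factor $r(P_2)$ in (1) comes from dividing by the probability of a fiber, discarding that denominator, and then weighting by the same probability.

### 4.3 Upper Bound Examples

In both examples $G=\{\pm1\}$ acts on a subset of $\mathbb R$ by multiplication, and $f(x)=\operatorname{sign}x$.

**Example 1 (The improved bound is attained).** Let $X=\{\pm1,\pm2\}$ be uniformly distributed, and let $Y=\{-1,0,1\}$. Set
$$
h(\pm1)=(1,\tfrac14),\qquad h(\pm2)=(0,\tfrac34).
$$
Both orbits have dissent $\frac14$, and their accuracies are $\frac12$ and $0$. Thus $k^*=\frac14$, $r(P_2)=\frac12$, and $U=\frac34$. We find
$$
\mathrm{ECE}(h)=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac34=\tfrac12=U-k^*,
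$$
whereas (1) gives only $\frac58$.

**Example 2 (Densities need a normalization).** For $t>0$, let $X=\{x:t\le|x|\le2t\}$. Let $q=\frac3{4t}$ on the positive interval and $q=\frac1{4t}$ on the negative one. Set
$$
h_Y(x)=1,\qquad h_P(x)=|x|/t-1.
$$
The confidence is uniform on $[0,1]$. Each fiber is a single orbit $\{\pm x\}$, which carries counting (zero-dimensional Hausdorff) measure and contains both labels. The fundamental domain $[t,2t]$ is a manifold with boundary and is disjoint from its reflection. So all the stated hypotheses of BGPW's Theorem 4 hold.

For every $p$ we have $\mathrm{Acc}_p(h)=\frac34$. Consequently
$$
r(P_2)=1,\qquad U=\tfrac34,\qquad k^*=\tfrac1{4t},\qquad
\mathrm{ECE}(h)=\int_0^1|\tfrac34-p|\,dp=\tfrac5{16}.
$$
At $t=\frac14$, inequality (1) would assert $\frac5{16}\le-\frac14$. The cause is that $k^*$ depends on the unit of length, while the other quantities in (1) do not. In contrast, $d(p)=\frac14$ for every $t$, and Corollary 1 gives the valid bound $\frac12$.

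Here Assumption N holds exactly when $t\ge1$. If $h_P$ is halved, then $\mathrm{ECE}(h)=\frac12$, while $U$, $k^*$, $r(P_2)$, and the value of $d$ are unchanged. For that family, (1) holds if and only if Assumption N does.

## 5 Limitations

We do not prove (1) for arbitrarily scaled densities, because Example 2 refutes that reading of the statement. Theorem 1 covers masses with no added hypothesis, and densities under a condition weaker than those used in the original proof. We do not address the ECE lower bounds or the regression results of BGPW.

## 6 Discussion and Conclusions

The calibration bound for invariant classifiers rests on two facts. For any classifier, the mistakes made at confidence levels where it is right at least half the time can be subtracted from the worst-case ECE. For an invariant classifier, those mistakes amount to at least the dissent of each orbit at those levels. Keeping the two facts separate shortens the proof, sharpens the bound for masses, and shows where the scale of a density enters.

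## References

E. Berman, J. Ginesin, M. Pacini, and R. Walters. On uncertainty calibration for equivariant functions. *Transactions on Machine Learning Research*, 2026. arXiv:2510.21691.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

M. P. Naeini, G. F. Cooper, and M. Hauskrecht. Obtaining well calibrated probabilities using Bayesian binning. *AAAI*, 2015.

D. Wang, J. Y. Park, N. Sortur, L. L. S. Wong, R. Walters, and R. Platt. The surprising effectiveness of equivariant models in domains with latent symmetry. *ICLR*, 2023a. arXiv:2211.09231.

D. Wang, X. Zhu, J. Y. Park, M. Jia, G. Su, R. Platt, and R. Walters. A general theory of correct, incorrect, and extrinsic equivariance. *NeurIPS*, 2023b. arXiv:2303.04745.
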